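# Matrix factorization with one period per latent series: the exact forecasting threshold for consecutive periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the periodic factorization model of Alquier and Marie, all the latent series share one period. We let each of them have its own. The cost of reconstructing the series is then the number of parameters, with no logarithmic factor, even if the periods are unknown. The cost of forecasting is not. For $k\to\infty$ consecutive periods near $Q\gg k\log k$, the minimax one-step risk tends to zero if and only if the length $T$ satisfies $T\gg kQ\sqrt{\log k}$. When $T\sim\lambda kQ\sqrt{\log k}$, it converges to $\exp(12\log 2/(\pi^2\lambda^2))-1$ times the noise variance. When all periods up to $Q$ are allowed, the risk drops from a power of $Q$ to a constant at $T=Q^2$, although each series has only about $3Q^2/\pi^2$ parameters.

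## 1. Introduction

Matrix factorization describes $d$ time series of length $T$ as linear combinations of $k$ latent series. Alquier and Marie [2] showed that temporal structure in the latent series improves the rate of estimation. If they all have period $Q$, the mean squared error is of order $k(d+Q)/(dT)$ rather than $k(d+T)/(dT)$. Missing entries were treated in [3].

Latent series with distinct origins need not share a period. What can be estimated, and what can be forecast, if the $j$-th one has period $\tau_j$? The common period $\mathrm{lcm}(\tau_1,\dots,\tau_k)$ is typically far larger than $T$. However, each observed series has its mean in a space of dimension $s\le\tau_1+\dots+\tau_k$. Without noise, $s$ consecutive values determine the whole future, as in the theorem of Fine and Wilf [9].

Sums of periodic sequences are studied in signal processing, mainly in order to identify the periods [16, 17]. They also satisfy a linear recurrence of order $s$, so the results of [1, 13] apply to them. Ostrovskii [13] reconstructs such a sequence at the rate $s/T$, up to logarithms. He also shows that causal reproducing filters have squared norm of order $s^2/T$ in the worst case over frequencies. The Gram matrix of the frequencies $a/q$ is the large sieve matrix, whose limiting spectral distribution was found by Boca and Radziwiłł [6]. That distribution does not see exponentially small eigenvalues, which turn out to matter for forecasting.

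Take the periods $Q-k+1,\dots,Q$ with $k\log(2k)=o(Q)$, so that $s\sim kQ$. For unit noise variance, $d\ge k$ and $T\gg kQ$, the minimax risks are as follows, with $\gamma=12\log 2/\pi^2$.

| | one common period $Q$ | $k$ consecutive periods |
|---|---|---|
| reconstruction (order) | $\dfrac{k(d+Q)}{dT}$ | $\dfrac{k(d+Q)}{dT}$ |
| one-step forecast | $\dfrac1{\lfloor T/Q\rfloor}$ | $\exp\Big((1+o(1))\Big[\dfrac{kQ}T+\gamma\dfrac{k^2Q^2}{T^2}\log k\Big]\Big)-1$ |

The last entry is our main result, and its second term is arithmetic. Near each rational with denominator $b<k$, the frequencies line up in clusters of about $k/b$ points that cannot be resolved in time $T$. Every dyadic range of $b$ contributes equally, which produces the logarithm. The number $\gamma$ is also the constant in the average length of Euclid's algorithm [10].

The determinant of one cluster is given by a discrete, perturbed form of Widom's theorem on circular arcs [19]. Clusters of bounded size are known to decouple [4]. Here their sizes range from $1$ to $k$, and we prove a decoupling inequality that is uniform in the sizes.

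Section 2 sets up the model. Section 3 gives the results on forecasting, and Section 4 treats reconstruction with unknown periods. All proofs are in Section 5.

## 2. Setting of the problem and notation

For $\tau=(\tau_1,\dots,\tau_k)$, let $\mathcal M(\tau)$ be the set of arrays $\mathbf M=\mathbf U\mathbf W$, where $\mathbf U\in\mathbb R^{d\times k}$ and the $j$-th row of $\mathbf W$ is a real $\tau_j$-periodic sequence on $\mathbb Z$. We observe
$$\mathbf X_{i,t}=\mathbf M_{i,t}+\varepsilon_{i,t},\qquad 1\le i\le d,\quad 1\le t\le T.$$
Frobenius norms are taken over these indices.

Let $\Omega$ be the set of $z\in\mathbb C$ such that $z^{\tau_j}=1$ for some $j$, and let $s=|\Omega|$. The rows of $\mathbf M$ belong to the space $V$ of sums $w_1+\dots+w_k$, where $w_j$ is $\tau_j$-periodic. The sequences $(z^t)_t$, $z\in\Omega$, form a basis of its complexification.

**Example 2.1 (Common period).** If $\tau_1=\dots=\tau_k=Q$, then $s=Q$ and we recover the periodic model of [2].

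**Example 2.2 (Consecutive periods).** Let $\tau=(Q-k+1,\dots,Q)$. A root of unity shared by two periods has order $b<k$, and is shared by at most $2k/b$ of them. Hence $kQ-3k^2\le s\le kQ$.

### 2.1. Forecasting and Gram determinants

For a finite subset $C$ of the unit circle, put
$$G_T(C)=\det\Big(\sum_{t=0}^{T-1}(z\bar z')^t\Big)_{z,z'\in C},\qquad G_T=G_T(\Omega).$$
Define also
$$v_T=\sup\Big\{w(T+1)^2:\ w\in V,\ \sum_{t=1}^Tw(t)^2\le1\Big\}.$$
This is finite exactly when $T\ge s$.

**Proposition 2.3.** *Let $T\ge s$, and let the $\varepsilon_{i,t}$ be i.i.d. $\mathcal N(0,\sigma^2)$. For every $d$,*
$$\inf_{\widehat m}\sup_{\mathbf M\in\mathcal M(\tau)}\frac1d\,\mathbb E\|\widehat m(\mathbf X)-\mathbf M_{\cdot,T+1}\|^2=\sigma^2v_T,$$
*and the infimum is attained by row-wise least squares on $V$. Moreover, $v_T$ is nonincreasing in $T$, and $1+v_T=G_{T+1}/G_T$.*

**Remark 2.4.** Suppose that the rows of $\varepsilon$ are independent centered Gaussian vectors with covariance $\Sigma_\varepsilon$. The minimax risk then lies between $\lambda_{\min}(\Sigma_\varepsilon)v_T$ and $\|\Sigma_\varepsilon\|_{\rm op}v_T$. The same linear forecast gives the upper bound, and adding independent noise cannot decrease a minimax risk. So the thresholds below also hold for stationary Gaussian AR(1) noise.

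## 3. Forecasting risk

### 3.1. The case of consecutive periods

**Theorem 3.1.** *Let $\tau=(Q-k+1,\dots,Q)$. Let $Q\to\infty$, with $k\log(2k)=o(Q)$ and $T/(kQ)\to\infty$. Then*
$$\log(1+v_T)=(1+o(1))\left[\frac{kQ}T+\frac{12\log2}{\pi^2}\Big(\frac{kQ}T\Big)^2\log k\right].$$

In particular, if $k\to\infty$ and $T\sim\lambda kQ\sqrt{\log k}$, then $v_T\to e^{\gamma/\lambda^2}-1$. By monotonicity, $v_T\to0$ if and only if $T/(kQ\sqrt{\log k})\to\infty$. In the range $kQ\ll T\ll kQ\sqrt{\log k}$, the past is reconstructed with vanishing mean squared error, while the minimax error for the next value tends to infinity.

Theorem 3.1 follows from an expansion of the determinant. Put
$$\psi(t)=-\log\sin\Big(\frac\pi2\min(t,1)\Big),\qquad S(u)=\sum_{r\ge1}\psi(ru),\qquad E_T=kQ+\frac{k^2Q^2\log k}T .$$

**Theorem 3.2.** *For every $\eta>0$ there is $\delta>0$ with the following property. If $\tau=(Q-k+1,\dots,Q)$, $k\le\delta Q$ and $kQ\le\delta T$, then*
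$$\Big|\log G_T-s\log T+\frac{12}{\pi^2}\,S\Big(\frac T{Q^2}\Big)k^2\log k\Big|\le\eta E_T .$$

### 3.2. The general case

The following bounds put Theorem 3.1 in context.

**Proposition 3.3.** *For every $\tau$ and every $T\ge2s$,*
$$\frac sT\log2\le\log(1+v_T)\le\frac{2s}T\log(4k).$$
*If $T>L:=\max_{i,j}\mathrm{lcm}(\tau_i,\tau_j)$, then $v_T\le s/(T-L)$.*

**Remark 3.4.** Letting $T/(kQ)$ grow slowly in Theorem 3.1 shows that $\log(4k)$ cannot be replaced by $o(\log k)$.

The logarithm is absent for some periods. If $2k$ divides $Q$ and $\tau_j=(k+j)Q/(2k)$, then $v_T\le kQ/(T-2kQ)$ for $T>2kQ$.

We do not determine the worst vector of periods. Our results place its threshold between $s\sqrt{\log k}$ and $s\log k$.

### 3.3. Application: all periods up to $Q$

Suppose that any number of periods up to $Q$ may be present. This is the case $\tau=(1,\dots,Q)$, where $V$ is the span of the Ramanujan dictionary [17] and $s\sim3Q^2/\pi^2$.

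**Corollary 3.5.** *Let $\tau=(1,\dots,Q)$.*

1. *If $u>1$ and $T\ge uQ^2$, then $v_T\le1/(u-1)$.*
2. *If $u<1$, there is $c(u)>0$ such that $v_T\ge Q^{c(u)}$ for all large $Q$ and all $T\le uQ^2$.*

## 4. Model selection

We turn to reconstruction, with $k$ and $\tau$ unknown.

**Assumption 4.1.** *For every $\mathbf A\in\mathbb R^{d\times T}$, $\ \mathbb E\exp\langle\varepsilon,\mathbf A\rangle_F\le\exp(\sigma^2\|\mathbf A\|_F^2/2)$.*

Centered noise as in [2] satisfies this assumption, with $\sigma^2$ a universal multiple of $\mathfrak K_\varepsilon^2\|\Sigma_\varepsilon\|_{\rm op}$. Here $\mathfrak K_\varepsilon$ is the sub-Gaussian norm of a whitened row.

Put $D(\tau)=kd+\tau_1+\dots+\tau_k$. Let $(\widehat\tau,\widehat{\mathbf M})$ minimize
$$\|\mathbf X-\mathbf A\|_F^2+K_0\sigma^2D(\tau),$$
up to an additive $\sigma^2$, over all $k$, all $\tau$ and all $\mathbf A\in\mathcal M(\tau)$.

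**Theorem 4.2.** *There is a universal choice of $K_0$ for which the following holds under Assumption 4.1. For every mean $\mathbf M$, every $\tau$, every $\mathbf A\in\mathcal M(\tau)$ and every $x\ge0$, with probability at least $1-e^{-x}$,*
$$\frac1{dT}\|\widehat{\mathbf M}-\mathbf M\|_F^2\le\frac3{dT}\|\mathbf A-\mathbf M\|_F^2+3K_0\sigma^2\,\frac{D(\tau)+x}{dT}.$$
*Conversely, suppose that $k\le d$ and $j\le\tau_j\le T$ for all $j$. With i.i.d. $\mathcal N(0,\sigma^2)$ noise, the minimax risk on $\mathcal M(\tau)$ for this loss is at least $\sigma^2D(\tau)/(2dT)$.*

Applying [2] to an orthonormal basis of $V$ gives $k(d+s)$ in place of $D(\tau)$. For consecutive periods, this is about $kd+k^2Q$ instead of $kd+kQ$.

The penalization follows Birgé and Massart [5]. The covering bounds for real varieties in [20] would cost a logarithm, which the classical volume argument for complex varieties avoids. We do not claim that $\widehat{\mathbf M}$ can be computed efficiently.

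## References

1. A. Agarwal, A. Alomar and D. Shah. On multivariate singular spectrum analysis. arXiv:2006.13448.
2. P. Alquier and N. Marie. Matrix factorization for multivariate time series analysis. arXiv:1903.05589.
3. P. Alquier, N. Marie and A. Rosier. Tight risk bound for high dimensional time series completion. arXiv:2102.08178.
4. D. Batenkov, B. Diederichs, G. Goldman and Y. Yomdin. The spectral properties of Vandermonde matrices with clustered nodes. *Linear Algebra Appl.*, 2021.
5. L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 2001.
6. F. P. Boca and M. Radziwiłł. Limiting distribution of eigenvalues in the large sieve matrix. arXiv:1609.05843.
7. E. Bombieri and J. D. Vaaler. Polynomials with low height and prescribed vanishing. In *Analytic Number Theory and Diophantine Problems*, 1987.
8. E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
9. N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 1965.
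10. H. Heilbronn. On the average length of a class of finite continued fractions. In *Number Theory and Analysis*, 1969.
11. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.
12. H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.
13. D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
14. Ch. Pommerenke. On the derivative of a polynomial. *Michigan Math. J.*, 1959.
15. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
16. P. Saidi and G. K. Atia. Support recovery of periodic mixtures with nested periodic dictionaries. arXiv:2110.13200.
17. S. V. Tenneti and P. P. Vaidyanathan. Nested periodic matrices and dictionaries: new signal representations for period estimation. *IEEE Trans. Signal Process.*, 2015.
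18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. H. Widom. The strong Szegő limit theorem for circular arcs. *Indiana Univ. Math. J.*, 1971.
20. Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

## 5. Proofs

### 5.1. Additional notation

We write $\mathbf e(\theta)=e^{2\pi\mathrm i\theta}$, and $\varphi$ is Euler's function. The letter $K$ denotes a universal constant that may change from line to line.

Let $\mathcal P_T$ be the space of complex polynomials of degree less than $T$, with $\|p\|^2=\int_0^1|p(\mathbf e(\theta))|^2d\theta$. Then $G_T(C)$ is the Gram determinant of the evaluation functionals at the points of $C$.

We use Fischer's inequality: the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks.

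### 5.2. Some lemmas

The first lemma evaluates one nearly equispaced cluster.

**Lemma 5.1.** *Let $A\ge1$ and $0<\kappa\le1$. Let $C=\{z_1,\dots,z_n\}$, where $z_j=\mathbf e(\theta_j)$ and $\Delta\le\theta_{j+1}-\theta_j\le(1+\kappa)\Delta$. If $0<T\Delta\le A$ and $T\ge36An^2$, then*
$$\log G_T(C)=n\log T-n(n-1)\psi(T\Delta)+O_A\big(n\log(2n)+n^2\sqrt\kappa\big).$$

*Proof.* We have $G_T(C)=T\prod_{j=1}^{n-1}m_j^2$, where $m_j$ is the distance from $(z_{j+1}^t)_{0\le t<T}$ to the span of the $j$ previous vectors. By duality,
$$m_j=\max\{|p(z_{j+1})|:\ p\in\mathcal P_T,\ \|p\|\le1,\ p(z_1)=\dots=p(z_j)=0\}.$$

*Reduction to equal gaps.* Fix $j$. For $l\le j$, let $z_l^0=\mathbf e(\theta_{j+1}-(j+1-l)\Delta)$, so that $|z_l-z_l^0|\le2\pi A\kappa n/T$. Multiplication by
$$\Phi(z)=\prod_{l\le j}\frac{z-z_l}{z-z_l^0}$$
is a bijection from the elements of $\mathcal P_T$ vanishing at the $z_l^0$ to those vanishing at the $z_l$. Since $2n\Delta\le1/2$, concavity of the sine gives $1\le|\Phi(z_{j+1})|\le(1+\kappa)^n$.

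On the circle $|z|=1+n\sqrt\kappa/T$, we have $|\Phi|^{\pm1}\le(1+2\pi A\sqrt\kappa)^n$. The quadratic mean of any $p\in\mathcal P_T$ on this circle lies between $\|p\|$ and $e^{n\sqrt\kappa}\|p\|$. So replacing the $z_l$ by the $z_l^0$ changes $\log m_j$ by $O_A(n\sqrt\kappa)$.

*Equal gaps.* Now
$$m_j^2=\min_P\sum_{t=0}^{T-1}|P(\mathbf e(t\Delta))|^2,$$
where $P$ is monic of degree $j$. The points $\mathbf e(t\Delta)$ lie on the arc $J=\mathbf e([0,u])$, with $u=\min(T\Delta,1)\ge T\Delta/A$. Its logarithmic capacity is $c=\sin(\pi u/2)\ge u$, see [15].

Let $\mathsf T_j$ be the Chebyshev polynomial. The function
$$2c^je^{\mathrm ij\phi/2}\,\mathsf T_j\big(\sin(\phi/2)/c\big)$$
is a polynomial of degree $j$ in $e^{\mathrm i\phi}$, with leading coefficient of modulus one. It is bounded by $2c^j$ for $|\phi|\le\pi u$. After a rotation, this gives $m_j^2\le4Tc^{2j}$.

Conversely, every monic $P$ of degree $j$ has $\max_J|P|\ge c^j$, see [15]. Since $J$ is compact and connected, Pommerenke's inequality [14] gives
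$$\max_J|P'|\le\frac{ej^2}{2c}\max_J|P|.$$
So $|P(\mathbf e(\theta))|\ge c^j/2$ on a subinterval of $[0,u]$ of length $u/(18j^2)$. This interval contains at least $T/(18Aj^2)-1\ge T/(36Aj^2)$ of the points $t\Delta$, $0\le t<T$. Hence $m_j^2\ge Tc^{2j}/(144Aj^2)$.

Since $\log c=-\psi(T\Delta)$, the result follows by taking the product over $j$. ∎

The second lemma is an approximate converse to Fischer's inequality.

**Lemma 5.2.** *For $0<\eta\le1/2$, there is $H=H(\eta)$ with the following property. Let a finite subset $\Omega$ of the unit circle be partitioned into blocks $C$, of sizes $n_C$. Suppose that each $C$ lies within distance $\rho_C$ of a point $z_C\in C$, and that*
$$\frac{n_C}T\le\rho_C\le\frac{g_C}H,\qquad g_C\le1,\qquad |z_C-z_{C'}|\ge g_C+g_{C'}\quad(C\ne C').$$
*Then, with $T'=\lceil(1-\eta)T\rceil$,*
$$\log G_T(\Omega)\ge\sum_C\log G_{T'}(C)-\eta|\Omega|-K\sum_C\frac{n_CT\rho_C^2}{g_C}.$$

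*Proof.* We build polynomials that interpolate on one block and are very small near the others. Throughout, $H$ is large in terms of $\eta$.

Fix $C=\{z_1,\dots,z_n\}$ and drop the index $C$ from $n,\rho,g$. Note that $1\le n\le T\rho$ and $Tg\ge H$. Let $\mathbb D_C$ be the closed disc of center $z_C$ and radius $2\rho$. For $0\le j<n$, put
$$b_j(z)=\prod_{l\le j}\frac{z-z_l}\rho,\qquad L_jf=\rho^jf[z_1,\dots,z_{j+1}],$$
where the brackets denote divided differences. Then $L_jb_i=\mathbf 1_{i=j}$, and $\sum_j(L_jf)b_j=f$ on $C$. For holomorphic $f$, Cauchy's formula gives
$$|L_jf|\le2\sup_{\mathbb D_C}|f|.\tag{1}$$

The kernel $F_\ell(z)=\ell^{-1}\sum_{t=0}^{\ell-1}(z/z_C)^t$ is bounded by $1$ on the unit circle, and
$$|F_\ell(z)|\le\frac{2\max(1,|z|)^\ell}{\ell|z-z_C|}.\tag{2}$$
If $y=\ell|z-z_C|\le1/3$, then $|F_\ell(z)-1|\le e^y-1$. If also $z=z_Ce^{\mathrm i\phi}$, then $|F_\ell(z)|\ge1-\ell^2\phi^2/8$. So, for $y\le1/3$,
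$$|F_\ell(z)|\ge e^{-3y},\qquad\text{and}\qquad|F_\ell(z)|\ge e^{-y^2}\ \text{ if }|z|=1.\tag{3}$$

*Step 1: interpolation on one block.* We claim that every $f$ holomorphic near $\mathbb D_C$ agrees on $C$ with some $p\in\mathcal P_{T'}$ such that
$$\|p\|\le K^n\sqrt\rho\,\sup_{\mathbb D_C}|f|.\tag{4}$$
Take $\ell=\lfloor1/(6\rho)\rfloor$ and
$$p=F_\ell^n\sum_jL_j(f/F_\ell^n)\,b_j.$$
This polynomial agrees with $f$ on $C$, and its degree is less than $n\ell\le T/6$.

On the unit circle, put $x=|z-z_C|/\rho$. Then $|b_j|\le(1+x)^{n-1}$, and $|F_\ell|\le25/(1+x)$ by (2). Together with (1) and (3), this gives $|p(z)|\le K^n(1+x)^{-1}\sup_{\mathbb D_C}|f|$. Integration proves (4).

*Step 2: localization.* Put
$$m=\lceil32/g\rceil,\qquad\nu=\lfloor\eta T/m\rfloor\ge\eta Tg/66,\qquad h_C=F_m^\nu.$$
By (3),
$$\sup_{\mathbb D_C}|1/h_C|\le e^{3T\rho},\qquad\prod_{z\in C}|h_C(z)|^2\ge e^{-KnT\rho^2/g}.\tag{5}$$
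Let $p_i$ be the element of $\mathcal P_{T'}$ of least norm that agrees with $b_i/h_C$ on $C$, and put $f_{C,i}=h_Cp_i$. Then $f_{C,i}\in\mathcal P_T$ and $L_jf_{C,i}=\mathbf 1_{i=j}$.

Write $\widetilde G$ for the Gram determinants of the functionals $L_{C,j}$. They differ from the determinants $G$ by one positive factor per block, and this factor does not depend on $T$. The matrix $(L_jp_i)$ is triangular, with diagonal entries $1/h_C(z_{i+1})$. The $p_i$ lie in the span of the Riesz representers of the $L_j$, and $|h_C|\le1$ on the unit circle. Therefore
$$\det\operatorname{Gram}(f_{C,i})_i\le\det\operatorname{Gram}(p_i)_i=\frac1{\widetilde G_{T'}(C)\prod_{z\in C}|h_C(z)|^2}.\tag{6}$$

*Step 3: interaction between blocks.* Let $B=(L_{C',j}f_{C,i})$, with rows indexed by $(C,i)$ and columns by $(C',j)$. Its diagonal blocks are identity matrices.

We have $|b_i|\le3^n$ on $\mathbb D_C$. So (4) and (5) give $|p_i|\le\sqrt T\|p_i\|\le e^{KT\rho}$ on the unit circle. Hence $|p_i(z)|\le e^{KT\rho}\max(1,|z|)^T$ everywhere.

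If $C'\ne C$ and $z\in\mathbb D_{C'}$, then $|z|\le1+2\rho_{C'}$ and $|z-z_C|\ge|z_{C'}-z_C|/2$. By (1) and (2),
$$|L_{C',j}f_{C,i}|\le2e^{KT\rho+4T\rho_{C'}}\Big(\frac g{8|z_{C'}-z_C|}\Big)^\nu .$$
Multiply the entry $((C,i),(C',j))$ by $e^{5T\rho_C-5T\rho_{C'}}$. This is a similarity, so it preserves $\det B$.

The centers are $1/T$-separated, and those of the other blocks are at distance at least $g$ from $z_C$. So $\sum_{C'\ne C}g^2|z_{C'}-z_C|^{-2}\le KTg$. Also $n_{C'}e^{-T\rho_{C'}}\le1$ and $\nu\ge2$. Thus the moduli of the off-diagonal entries in row $(C,i)$ have sum at most
$$KTg\,e^{KT\rho}8^{-\nu}\le KTg\,\exp\Big(-\Big(\frac\eta{33}-\frac KH\Big)Tg\Big).$$
Since $Tg\ge H$, this is at most $\eta/4$ for $H$ large. By Gershgorin's theorem, $|\det B|^2\ge e^{-\eta|\Omega|}$.

Finally, the Cauchy–Schwarz inequality in the exterior power of $\mathcal P_T$, followed by Fischer's inequality, gives
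$$|\det B|^2\le\widetilde G_T(\Omega)\prod_C\det\operatorname{Gram}(f_{C,i})_i .$$
Insert (5) and (6). The factors relating $\widetilde G$ to $G$ cancel. ∎

### 5.3. Proof of Proposition 2.3

Since $T\ge s$, restriction to $\{1,\dots,T\}$ is injective on $V$. Let $a\in\mathbb R^T$ represent the functional $w\mapsto w(T+1)$ in the restricted space. Then $\|a\|^2=v_T$. The least squares forecast $\mathbf Xa$ is unbiased and has risk $\sigma^2v_T$.

Conversely, let $w$ attain the supremum defining $v_T$. Taking all columns of $\mathbf U$ equal shows that $uw^\top\in\mathcal M(\tau)$ for every $u\in\mathbb R^d$. In this submodel, $\mathbf Xw\sim\mathcal N(u,\sigma^2\mathbf I_d)$ is sufficient, and the target is $w(T+1)u$. Its minimax risk is $\sigma^2v_T$.

Since $V$ is shift-invariant, dropping the first observation shows that $v_{T+1}\le v_T$.

For $w(t)=\sum_{z\in\Omega}c_zz^{t-1}$, the Hermitian form $\sum_{t=1}^T|w(t)|^2$ has determinant $G_T$. Adding the rank-one form $|w(T+1)|^2$ multiplies the determinant by one plus the supremum of their ratio. Separating real and imaginary parts shows that this supremum is $v_T$. ∎

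### 5.4. Proof of Theorem 3.2

It suffices to obtain the bound $K\eta E_T$ for $\eta\le1/2$. Put $A=\max(H(\eta),1/\eta)$ and $R=AQ^2/T$. Let $I=\{Q-k+1,\dots,Q\}$. We take $\delta$ small in terms of $A$. In particular, $q\ge Q/2$ on $I$, and
$$2Rk/Q\le2A\delta\le1/2.\tag{7}$$

*Step 1: the clusters.* For integers $0\le c<b<k$ with $\gcd(b,c)=1$, and $1\le|r|\le R$, define
$$C(b,c,r)=\{\mathbf e(a/q):\ q\in I,\ a\in\mathbb Z,\ ab-cq=r\}.$$
Its frequencies are
$$\frac cb+\frac r{bq},\qquad q\in I,\quad cq\equiv-r\pmod b .$$
So its size $n$ satisfies $|n-k/b|<1$. Its successive gaps equal $|r|/(q(q+b))$, and lie between $|r|/Q^2$ and $(1+3\delta)|r|/Q^2$.

Let $ab-cq=r$ and $a'b-cq'=r'\ne r$, where $q,q'\in I$ and $r'$ is any integer. By (7),
$$\Big|\frac aq-\frac{a'}{q'}\Big|=\frac1{bq'}\Big|r-r'+\frac{r(q'-q)}q\Big|\ge\frac1{2bQ}.\tag{8}$$
Hence $C(b,c,r)$ is at Euclidean distance at least $2/(bQ)$ from the rest of $\Omega$.

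The clusters are disjoint. Indeed, by (7), the frequencies of $C(b,c,r)$ are within $1/(2bk)\le1/4$ of $c/b$. For equal $(b,c)$, disjointness follows from (8). Distinct fractions $c/b$ and $c'/b'$ are at distance at least $1/(bb')$ modulo one, and this exceeds $1/(2bk)+1/(2b'k)$.

*Step 2: the remaining points.* Consider two distinct points $\mathbf e(a/q)$ and $\mathbf e(a'/q')$ that belong to no cluster. We claim that $|a/q-a'/q'|\ge A/T$.

If $q=q'$, the difference is at least $1/Q\ge A/T$. Otherwise write $(a-a',q-q')=m(c,b)$, with $\gcd(b,c)=1$, $1\le b<k$ and $m\in\mathbb Z\setminus\{0\}$. With $r=ab-cq=a'b-cq'$, we have
$$\Big|\frac aq-\frac{a'}{q'}\Big|=\frac{|mr|}{qq'}\ge\frac{|r|}{Q^2}.$$
The points are distinct, so $r\ne0$. Shifting both frequencies by an integer reduces $c$ modulo $b$ and leaves $r$ unchanged. Since the points belong to no cluster, $|r|>R$. This proves the claim.

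*Step 3: decoupling.* Partition $\Omega$ into the clusters and the remaining singletons. Set
$$(\rho_C,g_C)=\Big(\frac{32Ak}{bT},\frac1{bQ}\Big)\ \text{ for a cluster},\qquad(\rho_C,g_C)=\Big(\frac1T,\frac AT\Big)\ \text{ for a singleton}.$$
Every block has diameter at most $\rho_C$ and size at most $T\rho_C$. By Steps 1 and 2, it is at distance at least $2g_C$ from the other blocks. The ratio $g_C/\rho_C$ is at least $\min(A,1/(32A\delta))\ge H$. So Lemma 5.2 applies.

There are at most $2R\varphi(b)$ clusters with a given $b$. Summing over clusters only,
$$\sum\Big(\frac kb\Big)^2\le KRk^2\log k\le KAE_T,\tag{9}$$
$$\sum n\log(2n)\le4Rk\sum_{b<k}\log\frac{4k}b\le KRk^2\le KA\delta E_T.\tag{10}$$
The term $n_CT\rho_C^2/g_C$ equals $1/A\le\eta$ for a singleton. For a cluster, it is at most $KA^2\delta(k/b)^2$. Put $Y_N=\sum_C\log G_N(C)$, summed over all blocks. Lemma 5.2 and Fischer's inequality give
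$$Y_{T'}-(K\eta+O_A(\delta))E_T\le\log G_T\le Y_T.\tag{11}$$

*Step 4: summation.* Let $N\in\{T,T'\}$. Each singleton contributes $\log N$ to $Y_N$. To each cluster, apply Lemma 5.1 with $\Delta=|r|/Q^2$ and $\kappa=3\delta$. This is allowed since $N\Delta\le A$ and $N\ge k^2/(2\delta^2)$.

Since $A\ge2$, we have $\psi(rN/Q^2)=0$ for $r>R$. By (9) and (10),
$$Y_N=s\log N-2S\Big(\frac N{Q^2}\Big)\sum_{b<k}\varphi(b)\Big(\frac{k^2}{b^2}+O\Big(\frac kb\Big)\Big)+O_A(\sqrt\delta)E_T .$$
The function $\psi$ is nonincreasing and $\int_0^\infty\psi=\log2$, so
$$0\le\frac{\log2}u-S(u)\le\frac1u\int_0^u\psi.\tag{12}$$
In particular, $k^2S(N/Q^2)\le2\delta kQ$. Since $\sum_{b<k}\varphi(b)/b^2=(6/\pi^2)\log k+O(1)$, we obtain
$$Y_N=s\log N-\frac{12}{\pi^2}S\Big(\frac N{Q^2}\Big)k^2\log k+O_A(\sqrt\delta)E_T.\tag{13}$$

It remains to compare $N=T'$ with $N=T$. We have $\log(T/T')\le2\eta$ and $|t\psi'(t)|\le1$. The sum $S(T'/Q^2)$ has at most $2Q^2/T$ nonzero terms. Hence
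$$0\le S(T'/Q^2)-S(T/Q^2)\le4\eta Q^2/T.$$
So the main terms of (13) at $T$ and $T'$ differ by at most $K\eta E_T$. Together with (11), this proves the theorem for $\delta$ small enough. ∎

### 5.5. Proof of Theorem 3.1

Let $T/2\le N\le2T$ and $u=N/Q^2$, and fix $u_0>0$. By (12), the quantity
$$\Big(\frac{\log2}u-S(u)\Big)k^2\log k$$
is at most $2E_T\int_0^{u_0}\psi$ if $u\le u_0$. If $u>u_0$, it is at most $u_0^{-1}k^2\log k=o(kQ)$. Since $u_0$ is arbitrary, it is $o(E_T)$. Theorem 3.2 then gives, uniformly in $N$,
$$\log G_N=f(N)+o(E_T),\qquad f(N)=s\log N-\gamma\frac{k^2Q^2\log k}N .$$

Fix $0<\alpha<1/2$ and put $h=\lfloor\alpha T\rfloor$. By Proposition 2.3,
$$\frac{\log G_{T+h}-\log G_T}h\le\log(1+v_T)\le\frac{\log G_T-\log G_{T-h}}h .$$
Since $s\sim kQ$, the derivative $f'(T)$ is of order $E_T/T$. So both bounds equal $(1+O(\alpha)+o(1))f'(T)$. Letting $\alpha\to0$ gives $\log(1+v_T)\sim f'(T)$, as claimed. ∎

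### 5.6. Proof of Proposition 3.3

The Gram matrix for length $mN$ is a sum of $m$ unitary conjugates of the Gram matrix for length $N$. By Minkowski's determinant inequality, $G_{mN}\ge m^sG_N$. Hence
$$T\log(1+v_T)\ge\log(G_{2T}/G_T)\ge s\log2 .$$

The upper bound uses integrality, in the spirit of [7]. Let $P=\prod_{z\in\Omega}(X-z)\in\mathbb Z[X]$. By Vandermonde's formula, $G_s=\prod_{z\in\Omega}|P'(z)|$.

Let $\Omega_j$ be the set of $z\in\Omega$ for which $j$ is the first index with $z^{\tau_j}=1$, and let $s_j=|\Omega_j|\le\tau_j$. Write $P=(X^{\tau_j}-1)P_j$, with $P_j\in\mathbb Z[X]$. The set $\Omega_j$ is stable under Galois conjugation, so $\prod_{z\in\Omega_j}P_j(z)$ is a nonzero integer. Therefore
$$G_s\ge\prod_j\tau_j^{s_j}\ge\prod_js_j^{s_j}\ge(s/k)^s .$$
Take $m=\lfloor T/(2s)\rfloor\ge T/(4s)$. Since $G_T\le T^s$,
$$\frac T2\log(1+v_T)\le\log\frac{G_T}{G_{ms}}\le s\log\frac{Tk}{ms}\le s\log(4k).$$

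For the last statement, the frequencies of $\Omega$ are $1/L$-separated modulo one. By the Montgomery–Vaughan inequality [12], the eigenvalues of the Gram matrix then lie in $[T-L,T+L]$. Since $|\sum_zc_zz^T|^2\le s\sum_z|c_z|^2$, we get $v_T\le s/(T-L)$. ∎

### 5.7. Proof of Corollary 3.5

The first statement follows from Proposition 3.3, since $s\le Q^2$ and $L\le Q^2$.

For the second, note that $v_T$ does not increase when $T$ grows or when periods are removed. So we may assume that $1/2<u<1$ and $T=\lfloor uQ^2\rfloor$, and keep only the periods $Q-k+1,\dots,Q$. We choose $k=\lfloor\delta Q/2\rfloor$, where $\delta\le1$ is given by Theorem 3.2 for $\eta=\psi(u)/6$.

Apply that theorem at the lengths $T$ and $Q^2$. Since $S(1)=0$ and $S(T/Q^2)\ge\psi(u)$,
$$Q^2\log(1+v_T)\ge\log\frac{G_{Q^2}}{G_T}\ge\frac{12}{\pi^2}\psi(u)k^2\log k-\eta\,(2kQ+3k^2\log k).$$
For large $Q$, the right-hand side is at least $\frac12\psi(u)k^2\log k$. Since $k\sim\delta Q/2$, this proves the claim. ∎

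### 5.8. Proof of Theorem 4.2

Fix $\tau$ and $\mathbf A\in\mathcal M(\tau)$. Let $\tau'$ be any vector of periods, and put $m=D(\tau')+1$. Parametrize each row of $\mathbf W$ by its values on one period. Then
$$f(\mathbf U,\mathbf W,y)=\mathbf U\mathbf W-y^2\mathbf A$$
is a homogeneous quadratic map from $\mathbb C^m$ to $\mathbb C^{d\times T}$. The Zariski closure $Z$ of its image is an irreducible cone, of dimension $n\le m$.

A generic affine subspace of codimension $n$ meets $Z$ in $\deg Z$ points, all in the image of $f$. Its preimage is defined by $n$ equations of degree at most two. By Bézout's inequality [11], this preimage has at most $2^n$ irreducible components. Each is mapped to a single point, so $\deg Z\le2^m$.

We use two classical facts on $2n$-dimensional volume [8]. A ball of radius $\rho$ centered on $Z$ meets $Z$ in volume at least $\pi^n\rho^{2n}/n!$ (Lelong's inequality). For the ball centered at the vertex of the cone, the volume is exactly $\deg Z$ times this quantity.

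Let $0<\xi\le1$, and consider a $\xi$-separated set of unit vectors in $Z$. The open balls of radius $\xi/2$ around them are disjoint and lie in the ball of radius $3/2$. So the set has at most $2^m(3/\xi)^{2m}$ elements.

The cone $Z$ contains $\mathbf B-\mathbf A$ for every $\mathbf B\in\mathcal M(\tau')$. The tail form of Dudley's entropy inequality [18] therefore gives a universal $K_1\ge1$ such that, with probability at least $1-e^{-x-D(\tau')}$,
$$\langle\varepsilon,\mathbf B-\mathbf A\rangle_F\le K_1\sigma\sqrt{D(\tau')+x}\,\|\mathbf B-\mathbf A\|_F\qquad\text{for all }\mathbf B\in\mathcal M(\tau').$$
We have $\sum_{\tau'}e^{-D(\tau')}\le\sum_{k\ge1}(e(e-1))^{-k}<1$. So this holds for all $\tau'$ at once, with probability at least $1-e^{-x}$. On that event,
$$2\langle\varepsilon,\widehat{\mathbf M}-\mathbf A\rangle_F\le\tfrac12\|\widehat{\mathbf M}-\mathbf M\|_F^2+\tfrac12\|\mathbf A-\mathbf M\|_F^2+4K_1^2\sigma^2(D(\widehat\tau)+x).$$
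By the definition of $\widehat{\mathbf M}$,
$$\|\widehat{\mathbf M}-\mathbf M\|_F^2\le\|\mathbf A-\mathbf M\|_F^2+2\langle\varepsilon,\widehat{\mathbf M}-\mathbf A\rangle_F+K_0\sigma^2(D(\tau)-D(\widehat\tau))+\sigma^2 .$$
Take $K_0=4K_1^2$ and combine the two inequalities. This proves the upper bound.

For the lower bound, we exhibit two linear subspaces of $\mathcal M(\tau)$. Fixing the columns of $\mathbf U$ to be $k$ coordinate vectors gives one of dimension $\tau_1+\dots+\tau_k$. Since $j\le\tau_j\le T$, the rows of $\mathbf W$ can be chosen successively to be linearly independent on $\{1,\dots,T\}$. Fixing such a $\mathbf W$ gives a subspace of dimension $kd$. The minimax squared error on a linear subspace is $\sigma^2$ times its dimension, and one of these two dimensions is at least $D(\tau)/2$. ∎
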